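# The Exploration-Exploitation Path Is Short Exactly When Curvature Is Nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial curiosity with $\alpha$-information rewards traces a path of optimal occupancies as the weight of the intrinsic reward varies. Nedergaard and Morales showed that this path is an information geodesic when every distribution over states is achievable. We determine how far the path can depart from a geodesic when the environment constrains the agent, as measured by its Fisher-Rao length. The answer depends on the sign of the curvature $\frac14(1-\alpha^2)$. For $|\alpha|\le1$, the length is polynomial in the numbers of states, actions and time steps, whatever the rewards and transition probabilities. For every $|\alpha|>1$, it can be exponential in the number of states, even with two actions and one decision per episode. The same construction shows that, for every $\alpha\ne1$, describing the path can require exponentially many geodesic arcs.

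## 1 Introduction

An agent that explores through intrinsic rewards must decide how much weight to give them. Lowering the weight moves the optimal behavior from exploration to exploitation. Ideally, the behavior should not repeatedly undo its own changes along the way.

Nedergaard and Morales (2026) used this trade-off to single out the $\alpha$-information rewards. These include count-based exploration (Strehl and Littman, 2008) at $\alpha=0$ and maximum entropy exploration (Hazan et al., 2019) at $\alpha=-1$. Weighted state-action analogues of the range $\alpha\ge1$ have been proposed as coverage objectives (Gu et al., 2026). Nedergaard and Morales proved that the optima follow an $(\alpha+2)$-geodesic when all occupancies are achievable. For a general compact convex set of occupancies, they proved continuity. They also associated $\alpha$ with a curvature, and left open its effect on optimization bounds.

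Regularization paths can be complicated. They can have exponentially many linear pieces (Gärtner et al., 2012; Mairal and Yu, 2012), and infinite length for non-polyhedral convex problems (Torralba, 1996; Bolte and Pauwels, 2022). Logarithmic central paths can have exponential total curvature (Allamigeon et al., 2018). They can have exponential straight line complexity in Markov decision processes whose discount is doubly exponentially close to one (Kaul and Végh, 2026). Entropic paths converge exponentially, at rates that depend on the numerical data (Weed, 2018; Müller et al., 2024). These results do not determine how far the optimal occupancy can travel in an environment of a given size. In particular, we will see that a path with exponentially many turns can be short.

In this paper, we prove that the worst-case Fisher-Rao length is polynomial in the spherical and flat geometries and at least exponential in the hyperbolic ones. One family of environments gives the lower bound on both sides of the interval $[-1,1]$. The upper bounds show that no such family exists inside the interval or at its endpoints.

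## 2 Preliminaries

### 2.1 Reinforcement learning

An environment has $S\ge2$ states, $A\ge2$ actions, a starting distribution $\mu$, transition probabilities $\delta(s,a,s')$ and rewards $r(s)$. An episode visits $s_0,\dots,s_n$, where $n\ge1$. For convenience, an action with no effect is also taken at time $n$. We discard states that no policy can visit, and write
$$m=(n+1)SA.$$

Policies may be randomized and depend on the history. The *flow* of a policy through a triple $e=(h,s,a)$ is $x(e)=\Pr(s_h=s,a_h=a)$. The achievable flows are exactly the nonnegative solutions of the conservation equations (see Puterman, 1994)
$$\sum_a x(0,s,a)=\mu(s),\qquad \sum_a x(h+1,s',a)=\sum_{s,a}\delta(s,a,s')x(h,s,a).\tag{1}$$
The occupancies $p(s)=\frac1{n+1}\sum_{h,a}x(h,s,a)$ therefore form a polytope $\mathcal P_\Pi$. When $n=1$, stationary policies achieve all of it.

Let $V^*_h$ and $Q^*_h$ be the optimal value functions for $r$. The *gap* of a triple is $\Delta(h,s,a)=(V^*_h(s)-Q^*_h(s,a))/(n+1)\ge0$. Every $(h,s)$ has a *greedy* action, whose gap is zero. Telescoping the values along an episode expresses the regret as
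$$g(p):=\max_{p'\in\mathcal P_\Pi}\langle r,p'\rangle-\langle r,p\rangle=\sum_e x(e)\Delta(e).\tag{2}$$

### 2.2 Information rewards

Put $q=\frac{1-\alpha}2$, so that the curvature $\frac14(1-\alpha^2)$ equals $q(1-q)$. With counting measure on the states, the expected $\alpha$-information is
$$\Phi(p)=\frac{\sum_s p(s)^q-1}{q(1-q)}.$$
At $q=1$ it is the Shannon entropy. At $q=0$ we remove a diverging constant and take $\Phi(p)=\sum_s\log p(s)$. In all cases the Hessian is $-\operatorname{diag}(p(s)^{q-2})$.

Let $\beta$ be the weight of the intrinsic reward and let $t=1/\beta$. The *exploration-exploitation path* is
$$p_t=\operatorname*{arg\,max}_{p\in\mathcal P_\Pi}\ \{t\langle r,p\rangle+\Phi(p)\},\qquad 0<t<\infty.$$
The maximizer is unique by strict concavity. For $q\le1$ it is strictly positive, because each summand of $\Phi$ has infinite slope at zero. We write $g_t=g(p_t)$.

### 2.3 Information geometry

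Up to scale, the Fisher-Rao metric is the only information invariant Riemannian metric (Čencov, 1972). It gives the length
$$L(I)=\sup_{t_0<\dots<t_N\text{ in }I}\ \sum_{i=1}^N 2\big\|\sqrt{p_{t_i}}-\sqrt{p_{t_{i-1}}}\big\|,\qquad L=L((0,\infty)),$$
where norms are Euclidean.

An *information geodesic* between positive distributions $p$ and $p'$ is, up to parameterization, the normalization of
$$\big((1-\lambda)p^c+\lambda p'^{\,c}\big)^{1/c},\qquad \lambda\in[0,1],\tag{3}$$
for some real $c$, with geometric interpolation at $c=0$. This is the $(1-2c)$-geodesic of the simplex (Ay et al., 2017).

Throughout, $c_\alpha$ and $C_\alpha$ are positive constants that depend only on $\alpha$. Proofs are in Appendix A.

## 3 Long paths under negative curvature

Our main result is the following lower bound.

**Theorem 3.1.** *For every $|\alpha|>1$, there are arbitrarily large environments with $n=1$, two actions and one rewarding state in which*
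$$L\ge 2^{c_\alpha S}.$$
*If $\alpha>1$, the occupancy of a single state changes by at least $c_\alpha$ on each of $3^{(S-4)/5}$ intervals of $t$ with disjoint interiors.*

### 3.1 Pairs of states as signals

Intuitively, an imbalance between two states is a signal, since the information reward favors any action that corrects it. We arrange for the actions correcting one imbalance to push the next one back and forth.

Formally, two states with occupancies $\varepsilon(1\pm y)$ contribute $-\varepsilon^q\psi(y)$ to $\Phi$, up to a constant, where
$$\psi'(y)=\chi(y):=\int_{1-y}^{1+y}u^{q-2}\,du.$$
The function $\chi$ is odd and increasing. With $B=4^{|q-2|}$, bounding the integrand on $[\frac12,2]$ gives
$$\frac{y}{By'}\le\frac{\chi(y)}{\chi(y')}\le\frac{By}{y'}\qquad(0<y,y'\le\tfrac12).\tag{4}$$

Imbalances can be made to depend on the policy in any sufficiently small affine way.

**Lemma 3.2.** *Let finitely many $\varepsilon_i>0$ sum to $\frac14$. For $a\in[-1,1]^N$, let $y_i(a)=y_i^0+\sum_{c=1}^N\gamma_{ic}a_c$, where $|y_i^0|+\sum_c|\gamma_{ic}|\le\frac12$. There is an environment with $n=1$, actions $\pm1$, starting states $c=1,\dots,N$ and further states $i^\pm$ such that*
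$$p(i^\pm)=\varepsilon_i(1\pm y_i(a)),$$
*where $a_c$ is the mean action at $c$. The occupancies of the starting states are positive and independent of the policy.*

### 3.2 A cascade of oscillations

Fix $q\ne0$, an odd integer $d\ge3$ and a depth $k\ge1$. Set
$$\theta=\frac1{2d^2},\qquad\sigma=\frac1{4d},\qquad\rho=\frac\sigma{2d},\qquad b=\frac\sigma B.$$
Define levels $\zeta_\ell=b(2\ell/d-1)$ for $0\le\ell\le d$, and thresholds $\tau_j=\frac12(\zeta_{j-1}+\zeta_j)$ for $1\le j\le d$.

The starting states are $(i,j)$ with $0\le i<k$ and $1\le j\le d$. The pairs are indexed by $*,0,1,\dots,k$. Their masses are $\varepsilon_*=\varepsilon$ and $\varepsilon_i=\varepsilon\theta^{i/q}$, where $\varepsilon$ makes the sum $\frac14$. Their imbalances are
$$
\begin{aligned}
y_*&=\tfrac38+\rho\sum_{i,j}\theta^i\tau_ja_{ij},\\
y_0&=\tfrac38-\rho\sum_ja_{0j},\\
y_i&=\sigma\sum_j(-1)^{j-1}a_{i-1,j}-\rho\sum_ja_{ij}\qquad(1\le i\le k),
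\end{aligned}\tag{5}
$$
with the convention $a_{kj}=0$. Since $\sigma d=\frac14$, $\rho d=\sigma/2\le\frac1{24}$, $b\le1$ and $\sum_i\theta^i\le2$, Lemma 3.2 applies. Moreover, $y_*,y_0\in[\frac14,\frac12]$ under every policy. Give reward $1$ to the state $0^+$ and reward $0$ to all others. We call this environment the *cascade*. It has $S=k(d+2)+4$ states.

The pair $*$ supplies a reference against which the other imbalances are measured. At the optimum $p_t$, define the signals
$$z_0=\frac{\chi(y_0)-\varepsilon^{1-q}t}{\chi(y_*)},\qquad z_i=\frac{\chi(y_i)}{\chi(y_*)}\quad(1\le i\le k).$$

**Lemma 3.3.** *Let $0\le i<k$. At any $t$ where $z_i=\zeta_\ell$, we have $(-1)^{\ell-1}z_{i+1}\ge b$.*

Each passage of $z_i$ across $[-b,b]$ thus forces $d$ passages of $z_{i+1}$.

**Proposition 3.4.** *Let $\eta=b/(4B)$. In the cascade there are $d^k$ intervals of $t$, with disjoint interiors, on each of which $y_k\ge\eta$ at one endpoint and $y_k\le-\eta$ at the other. Consequently,*
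$$L\ge2\eta\,d^k\sqrt{\varepsilon_k}.$$

Making a subsystem run back and forth is the idea behind the constructions of Klee and Minty (1972) and Mairal and Yu (2012). For length, what matters is how much amplitude each stage loses. Here a stage multiplies the number of oscillations by $d$ and divides the weight $\varepsilon_i^q$ by only $2d^2$.

For $q>0$, the bound therefore grows by a factor of $2^{-1/(2q)}d^{1-1/q}$ per stage. This can exceed one exactly when $q>1$. For $q<0$, smaller weights mean larger masses, so the fastest oscillations occur in the heaviest pair.

### 3.3 No description by few geodesics

One might hope to extend the geodesic theorem by allowing polynomially many arcs. The cascade excludes this, including for count-based and maximum entropy exploration.

**Corollary 3.5.** *For every $\alpha\ne1$, the path of the cascade with $d=3$ is not a concatenation of fewer than $3^{(S-4)/5}$ information geodesics, even if each arc has its own exponent in (3). For $\alpha>1$, the same holds for every curve that stays within $c_\alpha$ of $p_t$ in each coordinate for all $t$.*

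## 4 Short paths under nonnegative curvature

### 4.1 Motion is paid for by regret

For $|\alpha|\le1$, the Hessian of $-\Phi$ dominates the Fisher-Rao metric. The optimum can then move far only if its regret falls.

**Lemma 4.1.** *For $0\le q\le1$ and $t<t'$,*
$$\sum_s\big(p_{t'}(s)-p_t(s)\big)\int_{p_t(s)}^{p_{t'}(s)}u^{q-2}\,du\le(t'-t)(g_t-g_{t'}),\tag{6}$$
*and $L([t,t'])^2\le(t'-t)(g_t-g_{t'})$.*

This does not by itself bound $L$, because $t$ ranges over infinitely many scales. For $q>0$, we show that only scales near the reciprocal gaps matter. Counting scales in this way has precedents in the analysis of policy iteration (Ye, 2011) and of gradient flow lengths (Gupta et al., 2021).

Let $\Gamma\le m$ be the number of distinct positive gaps, and put
$$K=\frac{S^{1-q}}{q(1-q)}\quad(0<q<1),\qquad K=2+\log S\quad(q=1).$$

**Theorem 4.2.** *For $-1\le\alpha<1$, every environment satisfies*
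$$L\le C_\alpha\sqrt{\Gamma K\log m}.$$

Up to logarithms, the length is thus at most $\sqrt{nSA}$ for maximum entropy exploration and $S^{3/4}\sqrt{nA}$ for count-based exploration. A finite zigzag in the spirit of Torralba (1996) shows that the dependence on $\Gamma$ and $K$ is optimal when $\Gamma\ge K$.

**Proposition 4.3.** *For $-1\le\alpha<1$, $S\ge6$ and $A\ge2$, there is an environment with $n=1$, $\Gamma=A-1$ and $L\ge c_\alpha\min\{\Gamma,\sqrt{\Gamma K}\}$.*

### 4.2 The flat geometry at $\alpha=1$

At $\alpha=1$ the information is unbounded, and arbitrarily rare states influence the optimum. We need an estimate of how much flow can reach each state with regret about $1/t$. With $1/0=\infty$, define
$$
\begin{aligned}
Y(0,s)&=\mu(s),& Y(h,s,a)&=\min\Big\{Y(h,s),\frac1{t\Delta(h,s,a)}\Big\},\\
Y(h+1,s')&=\max_{s,a}\delta(s,a,s')Y(h,s,a),& Y(s)&=\max_hY(h,s).
\end{aligned}\tag{7}
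$$
These functions of $t$ take values in $[0,1]$. They are positive exactly at the reachable pairs, triples and states.

**Lemma 4.4.** *Let $M=m^{n+1}$.*

1. *Every policy with $tg\le S$ has $x(e)\le MY(e)$ and $p(s)\le MY(s)$ for all $e$ and $s$.*
2. *For each $t$, some policy has $tg\le M$ and has $x(e)/Y(e)$ and $p(s)/Y(s)$ in $[1/M,M]$ for all reachable $e$ and $s$.*
3. *There are at most $6m^2$ breakpoints in $(0,\infty)$ between which each function in (7) is constant or proportional to $1/t$.*

**Theorem 4.5.** *For $\alpha=1$, every environment satisfies $L=O(m^4\log m)$, with an absolute constant.*

The proof borrows two ideas from interior point methods. Splitting the coordinates into constant and decaying ones, and locating critical scales through singular values, follows Allamigeon et al. (2025). Counting pieces by their bottlenecks resembles the treatment of generalized flows by Dadush et al. (2024). Our barrier acts only on states and not on the individual flows, so we give a direct proof.

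Theorems 3.1, 4.2 and 4.5 together cover every real $\alpha$.

**Corollary 4.6.** *For fixed $\alpha$, the length $L$ is bounded over all environments by a polynomial in $S$, $A$ and $n$ if and only if the curvature $\frac14(1-\alpha^2)$ is nonnegative.*

## 5 Toy example

Take $d=3$, so that $\theta=\frac1{18}$. As $z_i$ rises through its four levels, it favors in turn the following actions at the three starting states of stage $i$:
$$(-,-,-),\qquad(+,-,-),\qquad(+,+,-),\qquad(+,+,+).$$
Their alternating sums are $-1,+1,-1,+1$. One passage of $z_i$ therefore produces three of $z_{i+1}$. Proposition 3.4 gives the following orders of magnitude.

| $\alpha$ | Geometry | Mass $\varepsilon_k$ | Lower bound $3^k\sqrt{\varepsilon_k}$ |
|---|---|---|---|
| $-3$ | hyperbolic | $18^{-k/2}$ | $(1.45\ldots)^k$ |
| $-1$ | flat | $18^{-k}$ | $(0.70\ldots)^k$ |
| $0$ | spherical | $18^{-2k}$ | $6^{-k}$ |
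| $3$ | hyperbolic | $1$ | $3^k$ |

The last pair changes sides at least $3^k$ times in every row. Only in the hyperbolic rows does this force a long path.

## 6 Conclusion

The geodesic description of the trade-off does not extend to constrained environments, even with polynomially many arcs. A polynomial bound on length does extend, and it does so exactly when $|\alpha|\le1$. Maximum entropy exploration lies on the boundary of this range, and count-based exploration at its center.

### 6.1 Consequences for scheduling intrinsic rewards

For $|\alpha|\le1$, the range of $\beta$ splits into polynomially many intervals on each of which the optimum moves by less than a fixed tolerance. For $\alpha>1$, exponentially many can be necessary. For $\alpha<-1$, our lower bound accumulates through exponentially small oscillations of rare states, so it concerns fine resolution only. The results describe exact optima and do not assert that optimizing at a single $\beta$ is hard. We do not know the best polynomial at $\alpha=1$.

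## Appendix A: Proofs

### Proof of Lemma 3.2

By hypothesis, we can choose weights
$$\omega_{ic}\ge|\gamma_{ic}|+\frac{|y_i^0|+1/2}{N}\qquad\text{with}\qquad\sum_c\omega_{ic}=1.$$
For an action $a\in\{\pm1\}$, set
$$\mu(c)=4\sum_i\varepsilon_i\omega_{ic},\qquad\delta(c,a,i^\pm)=\frac{2\varepsilon_i}{\mu(c)}\Big[\omega_{ic}\pm\Big(\frac{y_i^0}N+\gamma_{ic}a\Big)\Big].$$
Both are probability distributions with positive entries. Make the states $i^\pm$ absorbing. An episode consists of two states, so $p(c)=\mu(c)/2$ and
$$p(i^\pm)=\varepsilon_i\sum_c\Big[\omega_{ic}\pm\Big(\frac{y_i^0}N+\gamma_{ic}a_c\Big)\Big]=\varepsilon_i(1\pm y_i).\qquad\square$$

### Proof of Lemma 3.3

After dropping constants and dividing by $\varepsilon^q$, the objective is
$$F(a)=\varepsilon^{1-q}t\,y_0-\psi(y_*)-\sum_{i=0}^k\theta^i\psi(y_i),\qquad a\in[-1,1]^{kd}.$$
Let $a$ be any maximizer. By (5) and $\theta\sigma/\rho=1/d$,
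$$\frac{\partial F}{\partial a_{ij}}=\chi(y_*)\,\rho\,\theta^i\Big[z_i-\tau_j-\frac{(-1)^{j-1}}d\,z_{i+1}\Big].\tag{8}$$
The factor before the bracket is positive. Hence $a_{ij}$ equals the sign of the bracket whenever the bracket is nonzero.

Put $\kappa=(-1)^{\ell-1}$. Let $\bar a_j=1$ for $j\le\ell$ and $\bar a_j=-1$ for $j>\ell$. Since $z_i=\zeta_\ell$ and $d$ is odd,
$$\bar a_j(z_i-\tau_j)\ge\frac bd,\qquad\sum_j(-1)^{j-1}\bar a_j=\kappa.$$
Suppose, for a contradiction, that $\kappa z_{i+1}<b$. There are two kinds of index $j$.

- If $(-1)^{j-1}\bar a_j=\kappa$, then $\bar a_j$ times the bracket in (8) is at least $(b-\kappa z_{i+1})/d>0$. Thus $a_{ij}=\bar a_j$.
- Otherwise, $\kappa(-1)^{j-1}a_{ij}\ge-1=\kappa(-1)^{j-1}\bar a_j$.

Summing gives $\kappa\sum_j(-1)^{j-1}a_{ij}\ge1$. By (5), $\kappa y_{i+1}\ge\sigma-\rho d=\sigma/2$. By (4) and $y_*\le\frac12$, we obtain $\kappa z_{i+1}\ge\sigma/B=b$, a contradiction. $\square$

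### Proof of Proposition 3.4

In the cascade, $\mathcal P_\Pi$ is a compact set of positive distributions. The objective is jointly continuous in $(t,p)$ and has a unique maximizer. Hence $p_t$ is continuous in $t$, and so are all the imbalances and signals.

Call a compact interval a *crossing* of $z_i$ if $z_i\ge b$ at one endpoint and $z_i\le-b$ at the other. By (4), $\chi(y_0)/\chi(y_*)\ge1/(2B)>b$. Both $\chi(y_0)$ and $\chi(y_*)$ lie in $[\chi(\frac14),\chi(\frac12)]$. Thus $z_0>b$ for small $t$, and $z_0\to-\infty$ as $t\to\infty$. So $z_0$ has a crossing.

Within a crossing of $z_i$, the intermediate value theorem gives $d+1$ successive times at which $z_i$ equals $\zeta_0,\dots,\zeta_d$, in this order or its reverse. By Lemma 3.3, these times delimit $d$ crossings of $z_{i+1}$. By induction, $z_k$ has $d^k$ crossings with disjoint interiors.

By (4), $|z_k|\ge b$ implies $|y_k|\ge by_*/B\ge\eta$, and $y_k$ has the sign of $z_k$. The state $k^+$ alone then shows that each crossing has length at least
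$$2\sqrt{\varepsilon_k}\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)\ge2\eta\sqrt{\varepsilon_k}.\qquad\square$$

### Proof of Theorem 3.1

The masses $\varepsilon_0,\dots,\varepsilon_k$ form a geometric sequence with ratio $\theta^{1/q}\ne1$, and $\varepsilon_*=\varepsilon_0$. The largest mass is therefore at least a positive constant depending only on $q$ and $d$. The constant $\eta$ also depends only on $q$ and $d$.

If $\alpha>1$, then $q<0$ and the largest mass is $\varepsilon_k$. Take $d=3$, so that $S=5k+4$. By Proposition 3.4, $p_t(k^+)$ changes by at least $2\eta\varepsilon_k\ge c_\alpha$ on each of $3^k$ intervals, and $L\ge c_\alpha3^k$.

If $\alpha<-1$, then $q>1$ and the largest mass is $\varepsilon$. Take the smallest odd $d\ge4^{q/(q-1)}$. Then
$$L\ge c_\alpha d^k\theta^{k/(2q)}=c_\alpha\big(2^{-1/(2q)}d^{1-1/q}\big)^k\ge c_\alpha2^k.$$

In both cases $S=k(d+2)+4$ with $d$ fixed. The claim follows for large $k$, after decreasing $c_\alpha$. $\square$

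### Proof of Corollary 3.5

Along an arc (3), the difference $p(k^+)-p(k^-)$ has the sign of an affine function of $\lambda$. Along $N$ concatenated arcs, it therefore has the sign pattern of a continuous piecewise affine function with $N$ pieces. It changes strict sign at most $N$ times.

By Proposition 3.4, this difference changes strict sign at least $3^k$ times along $p_t$. The same holds along any curve whose coordinates differ from those of $p_t$ by less than $\eta\varepsilon_k$. For $\alpha>1$, this tolerance is bounded below independently of $k$. $\square$

### Proof of Lemma 4.1

First-order optimality gives
$$\langle tr+\nabla\Phi(p_t),\,p-p_t\rangle\le0\qquad\text{for all }p\in\mathcal P_\Pi.\tag{9}$$
Apply this at $t$ with $p=p_{t'}$ and at $t'$ with $p=p_t$. Adding the two inequalities gives (6).

For $0<v\le v'\le1$, the inequality $u^{q-2}\ge1/u$ and Cauchy-Schwarz give
$$(v'-v)\int_v^{v'}u^{q-2}du\ge\Big(\int_v^{v'}u^{-1/2}du\Big)^2=4\big(\sqrt{v'}-\sqrt v\big)^2.$$
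Hence $2\|\sqrt{p_{t'}}-\sqrt{p_t}\|\le\sqrt{(t'-t)(g_t-g_{t'})}$. Summing over any partition of $[t,t']$ and applying Cauchy-Schwarz again bounds the length. $\square$

### Proof of Theorem 4.2

If $\Gamma=0$, then $g_t=0$ for all $t$, and $L=0$ by Lemma 4.1. Assume $\Gamma\ge1$.

*Step 1: changing a rare event changes the information little.* Let $p=(1-\epsilon)p^0+\epsilon\nu$ and $p'=(1-\epsilon)p^0+\epsilon\nu'$, where $p^0,\nu,\nu'$ are distributions. We claim that
$$\Phi(p)-\Phi(p')\le K\epsilon^{q/2}.\tag{10}$$
For $q<1$, subadditivity of $u^q$ gives $\sum p^q\le\sum p'^{\,q}+\epsilon^qS^{1-q}$. For $q=1$, we have
$$\Phi(p')\ge(1-\epsilon)\Phi(p^0),\qquad\Phi(p)\le(1-\epsilon)\Phi(p^0)+\epsilon\log S+H_2(\epsilon),$$
where the binary entropy satisfies $H_2(\epsilon)\le2\sqrt\epsilon$. This proves (10). Taking $\epsilon=1$ shows that $\Phi$ varies by at most $K$ over the simplex.

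*Step 2: the regret is small away from the gaps.* Let $\Lambda=\{\log_2(K/\Delta(e)):\Delta(e)>0\}$, and let $w$ be the distance from $\log_2t$ to $\Lambda$. Call $e$ *expensive* if $t\Delta(e)>K$. Expensive triples have $t\Delta(e)\ge K2^w$, and all others have $t\Delta(e)\le K2^{-w}$.

Take a policy with occupancy $p_t$ and flow $x$. Let $\epsilon$ be the probability that it uses an expensive triple, and put
$$G=t\sum_{e\text{ expensive}}x(e)\Delta(e)\ge K2^w\epsilon.$$
Define a second policy that copies the first until it is about to use an expensive triple, and acts greedily from then on. Let $p'$ be its occupancy. By (2), $tg(p')\le tg_t-G$. The two episodes agree outside an event of probability $\epsilon$. Optimality of $p_t$ and (10) therefore give
$$G\le\Phi(p_t)-\Phi(p')\le K\epsilon^{q/2}.$$
In particular $G\le K$, so $\epsilon\le2^{-w}$, and hence $G\le K2^{-qw/2}$. The other triples carry total flow at most $n+1$. Thus
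$$tg_t\le G+(n+1)K2^{-w}\le mK2^{-qw/2}.\tag{11}$$

*Step 3: summing over scales.* For $j\in\mathbb Z$, put $E_j=2^j(g_{2^j}-g_{2^{j+1}})\ge0$. Lemma 4.1 gives $L\le\sum_j\sqrt{E_j}$. Optimality at $t=2^j$ gives $E_j\le\Phi(p_{2^j})-\Phi(p_{2^{j+1}})$, so $\sum_jE_j\le K$.

Let $w_0=(8/q)\log_2m$. At most $\Gamma(2w_0+1)$ integers lie within $w_0$ of $\Lambda$. By Cauchy-Schwarz, they contribute at most $\sqrt{\Gamma(2w_0+1)K}$. By (11), the remaining integers contribute at most
$$2\Gamma\sqrt{mK}\sum_{i\ge0}2^{-q(w_0+i)/4}\le C_\alpha\sqrt K.\qquad\square$$

### Proof of Proposition 4.3

Put $N=S-5$ and
$$K_0=\int_{1/(8N)}^{1/4}u^{q-2}du\ge c_\alpha K,\qquad\epsilon=\min\Big\{\frac12,\frac1{16}\sqrt{K_0/A}\Big\},\qquad c_j=\frac{2-j/A}{16}.$$
There is one starting state, and all other states are absorbing. Fix a small $\lambda>0$. Action $j\in\{1,\dots,A\}$ produces the following occupancies, which are half its transition probabilities:

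- $(1\pm(-1)^j\epsilon)/16$ on a pair of states;
- $c_j/N$ on each of $N$ states;
- $\lambda^j$ on a state with reward $-1$;
- $\frac38-c_j-\lambda^j$ on the remaining state.

All other rewards are zero, so $\Gamma=A-1$. Let $v_j$ be the occupancy of action $j$ at $\lambda=0$.

For $i>j$, consider the derivative of $\Phi$ at $v_j$ in the direction $v_i-v_j$. The pair contributes at most $2\epsilon\chi(\epsilon)\le16\epsilon^2$. The other states contribute at most $-K_0/(16A)$, because $c_j\le\frac18$ and $c_j-c_i\ge1/(16A)$. The total is nonpositive. Hence $v_j$ is the unique maximizer of $\Phi$ on $\operatorname{conv}\{v_i:i\ge j\}$.

Take $t=\lambda^{1/2-j}$ and let $\lambda\to0$. The penalty $t\lambda^i$ tends to infinity for $i<j$ and to zero for $i\ge j$. Since $\Phi$ is bounded and continuous, comparison with action $j$ shows that every limit point of $p_t$ lies in that hull and has information at least $\Phi(v_j)$. Thus $p_t\to v_j$.

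We have $2\|\sqrt{v_{j+1}}-\sqrt{v_j}\|\ge\epsilon/2$. For small enough $\lambda$, it follows that $L\ge(A-1)\epsilon/4$. $\square$

### Proof of Lemma 4.4

Write $x(h,s)=\sum_ax(h,s,a)$.

*Part 1.* By (2), $x(h,s,a)\le\min\{x(h,s),S/(t\Delta(h,s,a))\}$. Each sum in (1) has at most $m$ terms. Induction on $h$ gives $x(h,s)\le m^{h+1}Y(h,s)$ and $x(h,s,a)\le m^{h+1}Y(h,s,a)$. Averaging over $h$ bounds $p(s)$.

*Part 2.* At a reachable $(h,s)$, draw $a$ uniformly. Keep it with probability $Y(h,s,a)/Y(h,s)$, and otherwise replace it by a greedy action. This ratio equals one for greedy actions. So the probability of playing any action lies between $1/A$ times its ratio and the ratio itself. Induction gives
$$m^{-h}\le\frac{x(h,s)}{Y(h,s)}\le m^h,\qquad m^{-h-1}\le\frac{x(h,s,a)}{Y(h,s,a)}\le m^h.$$
Averaging over $h$ gives the bounds on $p(s)$. Finally, $t\Delta(e)Y(e)\le1$ for every $e$, so $tg\le m\cdot m^n=M$.

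*Part 3.* The recursion (7) has at most $3m$ nodes $v$, namely pairs, triples and states. Call $e$ *saturated* at $t$ if $Y(e)=1/(t\Delta(e))$. For each $e$ with $\Delta(e)>0$, let $Z_e$ be the result of running (7) with $t=1$, with $\mu$ replaced by zero, and with the value at $e$ overwritten by $1/\Delta(e)$. The recursion is monotone and positively homogeneous. Hence $Y(v)\ge Z_e(v)/t$ for all $v$ whenever $e$ is saturated.

Fix a reachable $v$. Trace it backwards through predecessors attaining the maxima in (7), stopping at a saturated triple or at a pair $(0,s)$.

- If the trace stops at $(0,s)$, then $Y(v)$ is $\mu(s)$ times a product of at most $n$ transition probabilities. It belongs to a finite set independent of $t$.
- If it stops at a saturated $e$, forward induction along the trace gives $Z_e(v)/t\ge Y(v)$. Thus $Y(v)=Z_e(v)/t$.

The function $tY(v)$ is nondecreasing, since $tY$ obeys (7) with sources $t\mu$ and capacities $1/\Delta$. So for each $e$, the set on which $tY(v)=Z_e(v)$ is an interval. Outside these at most $m$ intervals, $Y(v)$ is continuous and takes finitely many values, so it is locally constant. Each node therefore has at most $2m$ breakpoints. $\square$

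### Proof of Theorem 4.5

Write $U\lesssim V$ for $U\le M^{O(1)}V$, with an absolute constant in the exponent.

*Step 1: a bound on the speed.* With $q=0$, (6) implies $\|p_{t'}-p_t\|\le\|r\|\,|t'-t|$. Hence $u_s=\log p_t(s)$ is locally Lipschitz. Let dots denote derivatives with respect to $\log t$.

Almost everywhere, (6) gives $\|\dot u\|^2\le t\langle r,\dot p\rangle$. Applying (9) with $p=p_{t'}$, for $t'$ on both sides of $t$, gives $t\langle r,\dot p\rangle=-\sum_s\dot u_s$. Therefore
$$\sum_s\dot u_s(\dot u_s+1)\le0.\tag{12}$$
In particular $\|\dot u\|\le\sqrt S$. The Fisher-Rao speed is $(\sum_sp_t(s)\dot u_s^2)^{1/2}$, so
$$L([t,2t])\le\sqrt S\qquad\text{for every }t.\tag{13}$$

*Step 2: rescaling.* Keep only reachable triples. By (1) and (2), the achievable vectors $X=(x,p,g,1)$ are the points of a fixed linear subspace $W$ that have $x\ge0$ and last coordinate one. Its dimension is at most $m+1$. Define
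$$\xi=D_tX=(x/Y,\ p/Y,\ tg,\ 1),$$
and let $\mathcal K_t\subset D_tW$ be the rescaled achievable set. Up to a constant, the objective becomes
$$F(\xi)=\sum_s\log\xi_s-\xi_g,$$
which does not depend on $t$. Let $\xi(t)$ be a maximizer over $\mathcal K_t$.

Inequality (9) now reads
$$\sum_s\frac{p(s)}{p_t(s)}+tg_t\le S+tg(p).$$
A greedy policy gives $tg_t\le S$. By Lemma 4.4(1), all coordinates of $\xi(t)$ are then at most $M$. The policy of Lemma 4.4(2) gives $p(s)/p_t(s)\le2M$. Hence
$$\frac1{2M^2}\le\xi_s(t)\le M\qquad\text{for every state }s.\tag{14}$$

*Step 3: the rescaled subspace turns at few scales.* Let $I$ be one of the intervals cut out by the breakpoints of Lemma 4.4(3), including its endpoints in $(0,\infty)$. On $I$ we have $D_t=D'+tD''$, where $D'$ and $D''$ are diagonal with complementary supports.

The quadratic forms $\|D'X\|^2$ and $\|D''X\|^2$ have a positive definite sum. Choose a basis $(X_i)$ of $W$ that diagonalizes both. All the vectors $D'X_i$ and $D''X_i$ are then mutually orthogonal, and normalizing the vectors $D'X_i+tD''X_i$ gives an orthonormal basis of $D_tW$. When both parts are nonzero, call $\|D'X_i\|/\|D''X_i\|$ a *critical value*.

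Let $\Lambda$ consist of the base-two logarithms of all breakpoints and all critical values, over all intervals. Then $|\Lambda|=O(m^3)$. Suppose that $t\in I$ and that $\log_2t$ is at distance at least $w\ge C\log_2M$ from $\Lambda$, where $C$ is a large absolute constant. Then $[2^{-w}t,2t]\subset I$.

Between $t$ and $2t$, each basis vector turns by an angle of at most $2^{1-w}$, and these turns occur in mutually orthogonal planes. Matching the two bases gives a linear isometry $T:D_tW\to D_{2t}W$ with
$$\|T\xi-\xi\|\le2^{1-w}\|\xi\|.$$
The same bound holds for $T^{-1}$.

*Step 4: the rescaled optimum changes little.* Put $\epsilon=\|T\xi(t)-\xi(t)\|\lesssim2^{-w}$. Let $\xi^\circ\in\mathcal K_{2t}$ come from Lemma 4.4(2). Its flow coordinates are at least $1/M$, so $T\xi(t)+\epsilon M\xi^\circ$ has nonnegative flow coordinates. Dividing this vector by its last coordinate gives a point $\xi'\in\mathcal K_{2t}$ with $\|\xi'-\xi(t)\|\lesssim2^{-w}$.

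For large $C$, (14) places the state coordinates of $\xi'$ in $[1/(4M^2),2M]$. Hence $|F(\xi')-F(\xi(t))|\lesssim2^{-w}$. Repeating the argument with $T^{-1}$ shows that the optimal values at $t$ and $2t$ differ by $\lesssim2^{-w}$. Therefore $F(\xi(2t))-F(\xi')\lesssim2^{-w}$.

The logarithm has second derivative at most $-1/(4M^2)$ on $(0,2M]$. Together with first-order optimality of $\xi(2t)$, this gives
$$\frac1{8M^2}\sum_s\big(\xi'_s-\xi_s(2t)\big)^2\le F(\xi(2t))-F(\xi').$$
Put $v_s(t)=\log\xi_s(t)$. Using (14), we conclude that
$$\sum_s|v_s(2t)-v_s(t)|\lesssim2^{-w/2}.\tag{15}$$

*Step 5: from displacement to length.* Let $J$ be the set of states with $Y(s)$ proportional to $1/t$ on $I$. Then $\dot v_s=\dot u_s+1$ for $s\in J$, and $\dot v_s=\dot u_s$ otherwise. Inequality (12) becomes
$$\|\dot v\|^2\le\sum_{s\in J}\dot v_s-\sum_{s\notin J}\dot v_s.$$
By (15), the integral of $\|\dot v\|^2$ over $[t,2t]$, in logarithmic time, is $\lesssim2^{-w/2}$.

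For $s\in J$, the bound $Y(s)\le1$ at time $2^{-w}t$ implies $Y(s)\le2^{-w}$ on $[t,2t]$. By (14), these states have occupancy at most $M2^{-w}$ there. The Fisher-Rao speed is thus at most $\|\dot v\|+\sqrt{SM2^{-w}}$. Cauchy-Schwarz gives
$$L([t,2t])\lesssim2^{-w/4}.\tag{16}$$

Finally, sum over $t=2^j$ with $j\in\mathbb Z$. There are $O(m^3\log M)$ integers within $C\log_2M$ of $\Lambda$, and each contributes at most $\sqrt S$ by (13). By (16), the others contribute $O(m^3)$ geometric series, whose total is $O(1)$ when $C$ is large enough. Since $\sqrt S\log M=(n+1)\sqrt S\log m\le m\log m$, we obtain $L=O(m^4\log m)$. $\square$
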